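# A Nearly Cubic Scaling Algorithm for Weighted Linear Matroid Parity

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $\mathrm{WLP}(n,r,N)$ be the number of arithmetic operations needed to find a maximum weight parity base of a linear matroid, where $n$, $r$, and $N$ are the number of lines, the rank, and the largest magnitude of an integer weight. Iwata and Kobayashi [1] proved that $\mathrm{WLP}(n,r,N)=O(n^3r)$, and the algebraic algorithms for the problem are pseudo-polynomial.

We give a randomized (Monte Carlo) algorithm showing that $\mathrm{WLP}(n,r,N)=\tilde O(n^3\log N)$ over any field. For polynomially bounded weights this saves a factor of nearly $r$. The algorithm extends Pettie's reduction from weighted to cardinality matching [2] to matroid parity and combines it with weight scaling. The cardinality problems that it solves have total size $\tilde O(n^{3/2}\log N)$.

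*Keywords:* Matroid parity, matching, scaling, Pfaffians

## 1. Introduction

We are given an $r\times 2n$ matrix of rank $r$ over a field $K$. Its columns are grouped into $n$ pairs, called *lines*, and each line has an integer weight in $[-N,N]$, where $N\ge2$. A *parity base* is a set of lines whose columns form a basis, and we are asked for one of maximum weight. The problem contains weighted matching in general graphs and weighted linear matroid intersection. It also captures problems not known to reduce to either, such as minimum spanning trees in 3-uniform hypergraphs and shortest disjoint $\mathcal S$-paths [3].

Lovász [4] showed that the cardinality problem is solvable in polynomial time. The weighted problem remained open for more than three decades, until the work of Iwata and Kobayashi [1]. The known bounds for the cardinality problem (CLP) and the weighted problem (WLP) are listed below, where $\omega$ is the exponent of matrix multiplication.

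$$\mathrm{CLP}(n,r)=\begin{cases}O(nr^{\omega}) & [5,6]\\ O(nr^{\omega-1})\ \ \text{(rand.)} & [7]\end{cases}$$

$$\mathrm{WLP}(n,r,N)=\begin{cases}O(n^3r)\ \ \text{(indep. of } N) & [1]\\ \mathrm{poly}(n,N)\ \ \text{(rand.)} & [7,8]\\ \tilde O(n^3\log N)\ \ \text{(rand.)} & \text{new}\end{cases}$$

Two general techniques relate weighted and unweighted problems in the special cases. The first reduces the weighted problem to $N$ cardinality problems. This was done by Kao et al. [9] for bipartite matching, by Huang and Kavitha [10] and Pettie [2] for general matching, and by Huang, Kakimura, and Kamiyama [11] for matroid intersection. Pettie asked whether the dependence on $N$ can be improved, and whether such a reduction exists for *perfect* matchings. The second technique is scaling, which has been applied to general matching [12–14], to linear matroid intersection [15], and to degrees of noncommutative determinants [16].

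Scaling for matroid parity meets two obstacles. A blossom that is combinatorially sound may be useless because of cancellation in $K$. Moreover, the blossoms inherited from one scale must be dismantled in the next.

**New Results.** We find a maximum weight parity base, with high probability, in $\tilde O(n^3\log N)$ arithmetic operations. The same bound holds for a maximum weight set of lines with independent columns. When $n=\Theta(r)$ and $N=\mathrm{poly}(n)$ this improves the bound of [1] from quartic to nearly cubic. In contrast to [1], our algorithm is randomized and only weakly polynomial. For very small $N$ the algebraic algorithms can be faster. We do not improve the bounds for graphs, and Pettie's questions remain open there.

The main loop is that of [2]: solve a cardinality problem on the tight entries, form blossoms, adjust the duals, and dissolve blossoms. We overcome the first obstacle with an invariant that we call *fullness*, together with a short proof that shrinking preserves it. We overcome the second with a smallest-first schedule on the shells of Gabow and Tarjan [12, 13].

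Several ingredients are taken from earlier work. Bounding a Pfaffian by a matching dual, and transforming the matrix until the bound is attained, is Murota's combinatorial relaxation [17], which also underlies [1]. Our search descends from that of Gabow and Stallmann [5]. The two elements that it adds for a blossom play the role of the bud and tip of [1]. The skew-symmetric setting is related to delta-matroid parity [18], and Lemma 2.4 uses Harvey's lazy updates [19]. The proofs rely only on standard linear algebra and on $\omega\le5/2$ [20]. We count operations in $K$ and on words of $O(\log(nN))$ bits. The notation $\tilde O$ hides factors polynomial in $\log n$ and $\log\log N$.

## 2. Preliminaries

### 2.1. Transversals and Their Dual

We solve a more symmetric problem. Let $Q$ be a skew-symmetric matrix with zero diagonal, indexed by $O(n)$ *elements*. The elements are partitioned into *parts* and have integer costs $c(u)\in[0,2N]$. A *transversal* $X$ contains one element of each part, and it is *feasible* if the principal submatrix $Q[X]$ is nonsingular. We want a feasible transversal of minimum cost. Entries within a part play no role and are regarded as zero.

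To encode matroid parity, make each row a singleton part. For line $i$, with columns $a_i$ and $b_i$, create parts $\{a_i,s_i\}$ and $\{b_i,s_i'\}$ and put $Q(s_i,s_i')=1$. The entries between rows and columns are those of the input matrix, and all other entries are zero. Feasible transversals then correspond to parity bases. We give $a_i$ cost $N$ minus the weight of line $i$, and give all other elements cost $N$.

To allow arbitrary independent sets of lines, first make $r$ even by adding a zero row if necessary. Add a second element to the part of each row, and give these new elements the skew-symmetric matrix with ones above the diagonal. All of its even principal submatrices have Pfaffian 1, so any even set of rows may be omitted.

We assume that a feasible transversal exists. This can be tested with Lemma 2.4. The algorithm will modify $Q$ and will add and delete *auxiliary* elements, which are singleton parts of cost zero. It never changes which transversals of the input parts are feasible when the auxiliary elements are added to them.

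A *dual* is a laminar family $\mathcal L$, stored as a forest, with a value $z_S$ for each $S\in\mathcal L$. The leaves are the parts. Every other member is a union of an odd number of parts and has $z_S\ge0$. Define

$$\mathrm{slack}(u,v)=c(u)+c(v)-\sum_{S\in\mathcal L\,:\,|S\cap\{u,v\}|=1}z_S .$$

The dual is *feasible* if every nonzero entry has nonnegative slack. An entry is *tight* if its slack is zero. The *value* of the dual is $\sum_S z_S$.

If $X$ is feasible then $\mathrm{Pf}\,Q[X]\ne0$, so $X$ has a perfect matching on nonzero entries. This matching leaves each part once and every other member of $\mathcal L$ at least once. Hence $c(X)$ is at least the value of any feasible dual.

### 2.2. Regions and Blossoms

Each member of $\mathcal L$ that is not a part is either a *blossom* or an *old set*, the latter being a blossom of the previous scale. No blossom contains an old set. Two elements are in the same *region* if they belong to the same old sets. More precisely, there is one (possibly empty) region directly inside each old set and one outside all of them. The regions form a tree whose edges are the old sets, and the *degree* of a region is its degree in this tree.

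The *nodes* of a region are its maximal blossoms and parts. Their number has the same parity as the degree.

Fix a region $R$. For any element $v$, let $\pi(v)$ be $c(v)$ minus the $z$-values of the sets that would separate $v$ from a new element placed in $R$. If $v\in R$, these sets are the part and the blossoms containing $v$. For elements of different parts,

$$\mathrm{slack}(u,v)\ge\pi(u)+\pi(v).\tag{1}$$

Equality holds if $u\in R$ and $v$ is outside the node of $u$. The inequality is strict if $u$ and $v$ lie in a common blossom with positive $z$-value.

A *system* is a set of disjoint nodes with a skew-symmetric matrix on their elements, which is zero within each node. Two elements are *adjacent* if their entry is nonzero. Two nodes, or a node and an element, are adjacent if some of their elements are. The system $G_R$ consists of the nodes of $R$ and the tight entries between them. The system $G_B$ of a blossom $B$ consists of its children and the tight entries between them.

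A *selection* contains at most one element of each node. It is *nonsingular* if its principal submatrix is. Give each node a *generic vector*, that is, a combination of its elements with indeterminate coefficients, and form the Gram matrix of these vectors. The corank of this matrix is the *deficiency* $\mathrm{def}(G)$. Since the Pfaffian is multilinear, $\mathrm{def}(G)$ is the number of nodes missed by a largest nonsingular selection.

We usually prove nonsingularity by *peeling*. If an element has exactly one neighbor in a selection, then deleting both does not affect nonsingularity.

Write $G+f$ for $G$ with a new one-element node whose row is $f$. For a blossom $B$, the Pfaffian of the Gram matrix of $G_B+f$ is linear in $f$. We write it as $f(\kappa_B)$, where $\kappa_B$ is a vector of polynomials indexed by the elements of $B$. An element of $B$ is *exposed* if it has a nonzero entry in $Q$, tight or not, that leaves $B$. We call $B$ *full* if

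$$\mathrm{def}(G_B+f)=0\quad\text{for every nonzero }f\text{ supported on exposed elements of }B.$$

Equivalently, the exposed coordinates of $\kappa_B$ are linearly independent over $K$, and therefore over any extension of $K$ by constants or new indeterminates. This has the following consequence.

$(\ast)$ If a nonzero polynomial is linear in the exposed coordinates of the generic vector of a full blossom $B$, then it remains nonzero when $\kappa_B$ is substituted for that vector.

**Property 2.1.** The following hold between iterations of the algorithm.

1. *Feasibility.* The dual is feasible, and blossoms and old sets have positive $z$-values. Nonzero entries between different regions have positive slack.
2. *Fullness.* Every blossom is full. It has $k\ge2$ non-auxiliary children and at most $3k$ auxiliary children.
3. *Pairs.* Every node is either *free* or in one *pair* $(P,\alpha_P)$ of its region, whose two nodes are each other's *mates*. Here $\alpha_P$ is an auxiliary element and $P$ is not. Some element $e_P\in P$ is adjacent to $\alpha_P$ and has no other nonzero entry leaving $P$.
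4. *Granularity.* All $z$-values are multiples of $1/2$, and the elements of a node have equal $\pi$-values modulo 1. Each region has a number $\theta_R$ such that $\pi\equiv\theta_R$ on its free nodes. An old set between $R$ and $R'$ has $z\equiv\theta_R+\theta_{R'}$. All congruences are modulo 1.

The elements $e_P$ and $\alpha_P$ of all pairs form a nonsingular selection. Thus $\mathrm{def}(G_R)$ is at most the number of free nodes of $R$.

**Lemma 2.2.** *If Property 2.1 holds and there are no old sets and no free nodes, then the minimum cost of a feasible transversal equals the value of the dual.*

*Proof.* The Gram matrix of the single region has a nonzero Pfaffian. Working from the top down, substitute $\kappa_B$ for the generic vector of each blossom $B$. Only exposed coordinates occur, so by $(\ast)$ the resulting polynomial $F$ is nonzero.

The monomials of $F$ correspond to transversals. The coefficient of $X$ consists of the terms of $\mathrm{Pf}\,Q[X]$ whose matchings are tight and leave each blossom exactly once. If this coefficient is nonzero then $c(X)$ is the value of the dual. In that case every matching of $X$ on nonzero entries is of this kind, so the coefficient is $\pm\mathrm{Pf}\,Q[X]$. $\square$

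### 2.3. Matrix Operations

Two kinds of operations are performed in a region $R$.

* *Addition.* Add a multiple of the row and column of an auxiliary node $\alpha$ of $R$, the *source*, to those of an element $v\neq\alpha$. We require $\pi(v)\ge\pi(\alpha)$, with strict inequality if $v\notin R$.
* *Insertion or deletion.* Insert or delete either an isolated block or a pendant pair. An *isolated block* is a set of auxiliary nodes that has no nonzero entries leaving it and whose tight submatrix is nonsingular. A *pendant pair* consists of adjacent auxiliary nodes $\alpha,\beta$, where $\alpha$ has no other nonzero entry. Inserted entries must lie within $R$ and have nonnegative slack.

**Lemma 2.3.** *These operations preserve the feasible transversals, Property 2.1(1), the value of the dual, the systems of all blossoms and all other regions, and $\mathrm{def}(G_R)$. They also preserve $\mathrm{def}(G_R-P)$ for every node $P$ that is not a source and is not inserted or deleted.*

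*Proof.* Auxiliary elements belong to every transversal, so an addition is a congruence of each $Q[X]$. It changes an entry $(v,x)$ only if $Q(\alpha,x)\ne0$. In that case (1) gives

$$\mathrm{slack}(v,x)\ge\pi(v)+\pi(x)\ge\pi(\alpha)+\pi(x)=\mathrm{slack}(\alpha,x)\ge0 .$$

This slack is zero only if $v$ and $x$ lie in different nodes of $R$, $\pi(v)=\pi(\alpha)$, and $x$ is adjacent to $\alpha$. Thus an addition acts on the Gram matrix of $G_R$ trivially or by a congruence, and it affects no other system.

An insertion or deletion changes each relevant Pfaffian by a nonzero factor. The elements concerned have a tight perfect matching, so their $z$-values sum to zero. $\square$

In all our uses of these operations, each end of a changed entry is either new or already exposed in its node. Hence no element of a blossom becomes exposed, and full blossoms stay full.

The next lemma solves the cardinality problem. It is the only source of randomness, apart from the final recovery of a solution. If $K$ is small we draw random values from an extension field of size $(n\log N)^{\Theta(1)}$. The matrix $Q$ stays over $K$.

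**Lemma 2.4.** *In a system with $k$ nodes and $O(n)$ elements, a largest nonsingular selection can be found, with high probability, in $\tilde O(n^2+k^\omega)$ operations.*

*Proof.* Choose a random vector $v_j$ in each node, and keep the nodes that index a row basis of the Gram matrix. Their own Gram matrix is nonsingular. In each of $O(\log n)$ rounds we split every remaining support in half, write $v_j=v_j'+v_j''$, and keep one of the two summands.

To choose the summands, form the Gram matrix of all the $v_j'$ and $v_j''$. Border it with indices $h_j$, where $h_j$ has entry $1$ at $v'_j$, entry $-1$ at $v_j''$, and no others. The resulting matrix $M$ has, up to sign, the same Pfaffian as the Gram matrix of the $v_j$. This Pfaffian is linear in the row of $h_j$, so one of its two entries can be zeroed while keeping $M$ nonsingular. Once this is done for all $j$, peeling the $h_j$ leaves the desired summands.

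All these changes lie in the $3\times3$ diagonal blocks of $M$. We make them by recursing on halves of the blocks and maintaining only the corresponding principal submatrix of $M^{-1}$. After the first half is processed, that submatrix is updated by the Sherman–Morrison–Woodbury formula [19]. Each round takes $O(n^2+k^\omega)$ operations. $\square$

**Lemma 2.5.** *Let $X$ be a nonsingular selection of $k$ nodes of $G_R$, none of which is in a pair. With the operations above we can delete the auxiliary nodes met by $X$ and put each other node met by $X$ in a pair. This takes $O(n^2k^{\omega-2})$ operations and does not disturb existing pairs.*

*Proof.* Multiply each entry $(x,y)$ of $Q[X]$ by $\varepsilon^{\pi(x)+\pi(y)}$. The result is nonsingular at $\varepsilon=0$, so its inverse has no pole there. Hence $S=Q[X]^{-1}$ exists, and $S(x,y)\ne0$ implies $\pi(x)+\pi(y)\le0$. The entries of $S$ for which equality holds form the inverse of the tight part of $Q[X]$. We may therefore insert an isolated block $\{x^*: x\in X\}$ with matrix $S$ and $\pi(x^*)=-\pi(x)$.

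For any element $v$ and any $x\in X$, let $H(v,x)=Q(v,x)$ if $v$ is outside the node of $x$, and let $H(v,x)=0$ otherwise. Add $H(v,x)$ times $x^*$ to $v$, for all $v$ and $x$. These additions are legal by (1) and Property 2.1(1). They produce the matrix

$$\begin{pmatrix}Q+HSH^{T}&HS\\ SH^{T}&S\end{pmatrix}.$$

The rows of $H$ indexed by $X$ form $Q[X]$. Thus the columns of $HSH^T$ indexed by $X$ form $-H$, and the rows of $HS$ indexed by $X$ form the identity. So the only nonzero entry by which $x$ leaves its node is $(x,x^*)$.

If $x$ is auxiliary, delete $x$ and $x^*$ as a pendant pair. Otherwise pair its node $P$ with $x^*$ and set $e_P=x$. For an existing pair, the row of $H$ at $e_P$ is zero, so that pair is unaffected. $\square$

## 3. A Weighted Parity Algorithm

**Initialization.** We begin with all costs and $z$-values equal to zero, and expose one bit of the costs in each of $O(\log N)$ scales. Each scale ends in the situation of Lemma 2.2.

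At the start of a scale each cost is doubled and receives its next bit, and each $z$-value is doubled. All pairs are discarded and all blossoms become old sets. We subtract 1 from the $z$-value of every old set and remove those that reach zero. Property 2.1 now holds with every $\theta_R=0$. We will see that there are $O(n)$ parts, so the value of the dual is within $O(n)$ of the new optimum.

The *size* of a region is the number of parts it has at the start of the scale. Sizes add when regions merge. A region is *deficient* if it has a free node, and *active* if it is deficient and has degree at most 2.

A scale consists of phases $j=0,1,\ldots,O(\log n)$. In phase $j$ we repeatedly choose an active region of size less than $2^{j+1}$. We perform iterations on it, and on the regions into which it is merged, for as long as it remains active and smaller than $2^{j+1}$. A leaf of the region tree has an odd number of nodes and so is always active. Hence the last phase ends with no old sets and no free nodes.

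An iteration on a region $R$ with $d$ free nodes begins with the search of Section 3.1. The search either *reports* that $\mathrm{def}(G_R)<d$, or groups some nodes into new blossoms and labels the resulting nodes *outer*, *inner*, or *unlabelled*. In the first case we perform Augmentation. In the second we perform the other three steps.

**Augmentation.** Undo the changes made by the search, by restoring a saved copy, and discard the pairs of $R$. Find a largest nonsingular selection of $G_R$ (Lemma 2.4) and turn it into pairs (Lemma 2.5).

**Blossom Formation.** Add the maximal sets shrunk by the search to $\mathcal L$, as blossoms with $z$-value zero. The children of such a blossom are the nodes of $G_R$ that it contains.

**Dual Adjustment.** Make the following changes, where $\delta$ is as large as possible subject to feasibility of the dual.

$$z_S\leftarrow z_S+\delta\quad\text{for all outer nodes } S,$$
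$$z_S\leftarrow z_S-\delta\quad\text{for all inner nodes } S \text{ and all old sets } S \text{ incident with } R.$$

**Blossom Dissolution.** Remove the old sets and blossoms whose $z$-values are zero, merging regions accordingly. Let $W$ consist of the children of the removed blossoms and the former mates of those blossoms. Find a nonsingular selection that meets every node of $W$ (Lemma 2.4) and turn it into pairs (Lemma 2.5).

### 3.1. The Search

Write $G=G_R$. The search modifies $G$ by the operations of Section 2.3. It also maintains a system $\hat G$, obtained from $G$ by treating certain *shrunken* sets as single nodes. In this subsection, nodes and adjacency refer to $\hat G$ unless stated otherwise.

Initially the free nodes are outer and all pairs are unlabelled. In a labelled pair one node is inner and the other is outer. Each inner node has a *parent*, which is an adjacent element of an outer node.

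Following mates and parents from an outer node leads to a free node, its *root*. We call this path the *stem* of the node. The parents on it are its *stem parents*, and the nodes containing them are its *ancestors*. Outer nodes are ordered by the time at which they were labelled, and a shrunken node takes the earliest position of its outer constituents. Thus ancestors come earlier.

If two outer nodes are adjacent, the search performs *Shrink*. Otherwise it performs *Grow* on an unscanned element of an outer node. It halts when neither is possible.

**Grow.** Mark the element $u$ as scanned. Consider each unlabelled pair $(P,\alpha_P)$ that has a node adjacent to $u$.

* If $\alpha_P$ is adjacent to $u$, make $\alpha_P$ inner and $P$ outer. Add multiples of $\alpha_P$ to the elements $g\in P$ so that $Q(u,g)=0$ for all of them.
* Otherwise make $P$ inner and $\alpha_P$ outer.

In both cases the parent of the new inner node is $u$.

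**Shrink.** Let $O$ be the earliest outer node that is adjacent to an earlier outer node. Let $O'$ be the earliest outer node adjacent to $O$.

* (a) If some stem parent of $O$ is adjacent to $O$, let $u$ be the one nearest the root. Let $C$ consist of the nodes of the stem below $u$, including $O$.
* (b) Otherwise, if $O$ and $O'$ have different roots, stop and report.
* (c) Otherwise, let $b$ be the lowest common ancestor of $O$ and $O'$, possibly $O'$ itself. Let $C$ consist of the two *branches*, that is, the portions of the two stems below $b$. Let $u_1,u_2\in b$ be the parents at the top of the branches. If $O'=b$, the second branch is empty, and we let $u_2$ be an element of $b$ adjacent to $O$.

In case (c) with $u_1\neq u_2$, shrink $C\cup\{b\}$. The new node takes the place of $b$, and we call $b$ its *base*.

In case (a), and in case (c) with $u_1=u_2=u$, we proceed as follows.

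1. Insert a pendant pair $\alpha,\beta$ with $\pi(\beta)=\pi(u)=-\pi(\alpha)$. On $C$, the row of $\beta$ consists of the tight entries of $u$. Elsewhere it is zero, except at $\alpha$.
2. Choose an element $t$ that is adjacent to $u$ and lies in an inner node of $C$. For each $v\notin C\cup\{\alpha,\beta\}$, add a multiple of $\beta$ to $v$ so that $Q(v,t)=0$.
3. Shrink $C\cup\{\beta\}$ into an outer node $B$ with base $\beta$. Pair $B$ with $\alpha$, set $e_B=\beta$, and make $\alpha$ inner with parent $u$.

After these steps $u$ is adjacent to $\alpha$ and not to $B$. All additions in Grow and Shrink are legal by (1), and they preserve Property 2.1(3).

**Lemma 3.1.** *The following hold throughout the search.*

1. *If an element of an outer node is adjacent to none of the stem parents of its node, then this remains true.*
2. *Each inner node is adjacent to its parent. A scanned element is not adjacent to an unlabelled node, nor to an inner node whose parent was scanned after it.*
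3. *A shrunken node is not adjacent to any of its stem parents.*

*Proof.* We use induction on the steps of the search. When an element is scanned, no two outer nodes are adjacent. So by (1) a scanned element is never adjacent to a stem parent of its node. The neighbors of $\beta$ in $C$ lie in inner nodes or, in case (a), are elements of $O$ adjacent to the stem parent $u$. They are therefore unscanned.

Consequently every changed entry, other than those at $\alpha$, has an unscanned end. That end lies in the node $P$ being labelled by Grow, or it is a neighbor of $\beta$. This proves (1), because the set of stem parents of an element can only lose members. It also proves (2) for all nodes except $\alpha$. The scanned neighbors of $\alpha$ were neighbors of $t$, so they were scanned no earlier than $u$.

Now consider a new shrunken node $B$. Its stem parents are stem parents of $O$. If $B$ has base $\beta$, then $u$ is not adjacent to $B$, so consider any other stem parent.

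* It is not adjacent to the inner constituents of $B$, by (2).
* It is not adjacent to $O$, by the case distinction in Shrink.
* It is not adjacent to the other outer constituents, because outer nodes earlier than $O$ are pairwise nonadjacent.

Together with (1), this proves (3). $\square$

By (3), the node $O$ in case (a) is not shrunken. By (1) and the rule for Grow, it is not adjacent to the parent of its mate, so $C$ contains at least two pairs. Hence every Shrink merges at least two non-auxiliary nodes. A shrunken set containing $k$ non-auxiliary nodes of $G$ therefore has $k\ge2$, and it contains at most $k+2(k-1)$ auxiliary ones.

**Lemma 3.2.** *When a node $B$ is shrunk, it is full with respect to its constituents.*

*Proof.* Let $f\ne0$ be supported on exposed elements of $B$. Then $f$ vanishes on the elements $e_P$ of the pairs in $C$, and on $t$ if $t$ is defined. We construct a nonsingular selection that contains $f$ and meets all constituents.

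Any pair not mentioned below is represented by $e_P$ and $\alpha_P$, and is peeled first. To select a *path* means to select its parents and, for each of them, an adjacent element of the next inner node. If $\beta$ exists, it replaces $u$ as a parent.

If $f$ is nonzero on the base, select an element of the base where it is nonzero, and we are done. So assume that $f$ vanishes on the base.

We use two facts. First, the outer nodes of $C\cup\{b\}$ other than $O$ are pairwise nonadjacent, and $\beta$ is adjacent to none of them. Second, in case (c) no parent on either branch is adjacent to $O$. This holds because case (a) did not apply and $O'$ is the earliest neighbor of $O$.

*Case 1: $f$ is nonzero on an outer node of $C$, which in case (a) is not $O$.* Take a highest such node and an element $g$ of it with $f(g)\ne0$. Select $g$ and the path from the base to its node. By Lemma 3.1(2) the parents can be peeled from the top down. This leaves $f$ and $g$.

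*Case 2: we are in case (c) and $f$ vanishes on all outer nodes.* Among the inner nodes on which $f$ is nonzero, let $I$ be one whose parent was scanned last. A tie can occur only between the two inner nodes with parent $\beta$, and we break it in favor of the one not containing $t$. Select the following:

* an element $g\in I$ with $f(g)\ne0$;
* the path from the mate of $I$ to the end of its branch;
* the path from the base along the whole other branch, using $t$ if it lies on that branch;
* two adjacent elements of $O$ and $O'$.

Peel the selected parents in scanning order. Let $f$ take the turn of the parent of $I$, and let it precede $\beta$ in a tie. At its turn, $f$ has $g$ as its only remaining neighbor, and each parent has only the element selected in its own inner node. The two adjacent elements of $O$ and $O'$ are left.

*Case 3: we are in case (a) and $f$ vanishes on all outer nodes except possibly $O$.* Fix $g\in O$ adjacent to $\beta$. Subtracting a multiple of the row of $\beta$ from $f$ does not change the Pfaffian, so we may arrange that $f(g)=0$. The new $f$ is nonzero, because the old one vanished at $t$ and the row of $\beta$ does not.

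If $f$ is nonzero on an inner node, take the lowest such node $I$. Select an element of $I$ where $f$ is nonzero, the path from the mate of $I$ to $O$, and the elements $g$ and $\beta$. Peel $f$, then $\beta$, and then the parents from the top down.

Otherwise $f$ is supported on $O$. Select an element of $O$ where $f$ is nonzero, and the path from $\beta$ to $O$. Peel $f$, and then the parents from the top down. $\square$

Shrunken sets do not have positive $z$-values during the search. Terms of a Pfaffian that leave such a set three times could therefore cancel those that leave it once. The next lemma shows that this does no harm.

**Lemma 3.3.** *At any time, let $f$ be supported on elements that are exposed in their nodes of $\hat G$. If $\mathrm{def}(\hat G+f)\le d-1$, then $\mathrm{def}(G+f)\le d-1$.*

*Proof.* Initially $\hat G=G$. Each addition or insertion can be undone simultaneously in $G+f$ and $\hat G+f$. To undo an insertion, first add a multiple of $\beta$ to $f$ to clear its entry at $\alpha$. Both deficiencies are preserved, and $f$ is replaced by a row that is again supported on exposed elements.

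It remains to treat the shrinking of a node $B$. Let $\hat G^-$ and $\hat G$ be the systems just before and just after it. We assume that $\mathrm{def}(\hat G+f)\le d-1$ and prove the same for $\hat G^-+f$.

Let $Y_1$ consist of the stem parents of $B$ and the elements $e_P$ of the pairs off its stem. Let $Y_2$ contain the corresponding mates $\alpha_P$ and, for each inner node of the stem, an element adjacent to its parent. The selection $Y=Y_1\cup Y_2$ meets every node of $\hat G$ except $B$ and $d-1$ free nodes.

There are no adjacencies within $Y_1$. By Lemma 3.1(2), the block $Y_1\times Y_2$ is triangular with nonzero diagonal. So the matrix on $Y$ is nonsingular, and its inverse is zero on $Y_2\times Y_2$. By Lemma 3.1(3), $Y_1$ is not adjacent to $B$. Therefore taking the Schur complement of $Y$ does not change the entries within $B$.

In each node met by $Y$, use its selected element plus $\varepsilon$ times a generic vector. This is again a generic vector. Let $Z$ consist of $f$ and the generic vectors of the $d-1$ remaining free nodes. Let $\Sigma$ be the Schur complement of the perturbed $Y$, taken on $Z$ and the elements of $B$. Its entries are power series in $\varepsilon$, and within $B$ they are the original entries plus $O(\varepsilon)$. Our assumption says that $\Sigma$ has a nonzero entry between $Z$ and $B$ or within $Z$.

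Suppose that some $x\in Z$ has a nonzero row on $B$. Let $f_0$ be the coefficient of the lowest power of $\varepsilon$ in that row. It is supported on exposed elements. The Pfaffian of $\Sigma$ on $x$ and the constituents of $B$ then has lowest coefficient $\pm f_0(\kappa_B)$, which is nonzero by Lemma 3.2.

Otherwise $\Sigma$ is zero between $Z$ and $B$ and has rank at least 2 on $Z$. On the constituents of $B$ it has corank at most 1, since those other than the base form pairs.

In both cases $\mathrm{def}(\hat G^-+f)\le d-1$. $\square$

**Lemma 3.4.** *If the search reports, then $\mathrm{def}(G)<d$. If it halts without reporting, then the following hold.*

1. *Outer nodes are adjacent only to inner nodes, and $\mathrm{def}(G)=d$.*
2. *Each maximal shrunken set is full with respect to the nodes of $G$ that it contains.*
3. *Suppose a node $P$ of the initial system has $\mathrm{def}(G-P)<d$. Then $P$ does not end in an unlabelled pair. If $P$ is not auxiliary, it ends inside an outer node.*

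*Proof.* In case (b), select the paths along both stems, two adjacent elements of $O$ and $O'$, and $e_P,\alpha_P$ for all other pairs. Peel the $e_P$, and then the parents in scanning order. This shows that $\mathrm{def}(\hat G)\le d-2$. Lemma 3.3 with $f=0$ gives $\mathrm{def}(G)\le d-2$.

Suppose the search halts. Then outer nodes are adjacent only to inner nodes. Let $A$ be the set of inner nodes. In $G-A$, the $|A|+d$ outer sets are diagonal blocks of odd order. Deleting a node lowers the rank by at most 2, so

$$\mathrm{def}(G)\ge\mathrm{def}(G-A)-|A|\ge d.\tag{2}$$

The initial pairs show that $\mathrm{def}(G)\le d$. This proves (1).

Let $D$ be a maximal shrunken set, and let $f\neq0$ be supported on its exposed elements. Peeling along the stem of $D$ shows that $\mathrm{def}(\hat G+f)\le d-1$. By Lemma 3.3, $\mathrm{def}(G+f)\le d-1$. The argument for (2), applied to $G+f$, gives $\mathrm{def}(G+f)\ge d-1+\mathrm{def}(G_D+f)$. Hence $\mathrm{def}(G_D+f)=0$, and $D$ is full.

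Finally, the same argument gives $\mathrm{def}(G-P)\ge d$ for every node $P$ that ends inner or unlabelled. By Lemma 2.3, this deficiency was the same initially unless $P$ served as a source. The only initial nodes that serve as sources are auxiliary nodes whose pairs get labelled. $\square$

### 3.2. Correctness and Progress

Consider an Augmentation. By Lemmas 2.3 and 3.4 it reduces the number of free nodes to $\mathrm{def}(G_R)$, so the next search does not report. Adjacent elements have opposite $\pi$-values, so $G_R$ is a disjoint union of two systems, one for each class modulo 1. The class other than $\theta_R$ had no free nodes, and a largest selection must cover it again. Thus Property 2.1 is preserved.

Now consider a Dual Adjustment. Slacks within nodes do not change. An entry with one end in $R$ and the other outside crosses exactly one incident old set, so its slack does not decrease. Slacks of entries with neither end in $R$ do not decrease either.

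Hence $\delta$ is limited only by the $z$-values of inner blossoms and incident old sets, and by entries from an outer node to another outer node or to an unlabelled one. All labelled nodes are in class $\theta_R$, so slacks between outer nodes are integers. By Lemma 3.4(1), $\delta$ is a positive multiple of $1/2$. It is finite because the instance is feasible.

We add $\delta$ to $\theta_R$. This preserves granularity, and it ensures that two regions have the same $\theta$-value when they merge. The new blossoms are outer, so they receive positive $z$-values. The value of the dual changes by

$$\delta\,(d-\deg R)\ge0.\tag{3}$$

The inequality holds because $d>0$, $\deg R\le2$, and $d\equiv\deg R\pmod 2$.

**Lemma 3.5.** *Let $J$ consist of equally many inner and outer nodes, together with any unlabelled nodes. Suppose $\mathrm{def}(J)=0$ before a Dual Adjustment. Then $\mathrm{def}(J)=0$ after the adjustment, and also after the removed blossoms in $J$ are replaced by their children.*

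*Proof.* Before the adjustment, outer nodes are adjacent only to inner nodes. After it, inner nodes are adjacent only to outer nodes. In both situations the Pfaffian is, up to sign, the determinant of the outer–inner block times the Pfaffian of the unlabelled nodes. The adjustment changes neither factor.

When an inner blossom $B$ is replaced by its odd number of children, each term of the Pfaffian must still leave $B$ for an outer node. By counting, it does so exactly once. The effect is to substitute $\kappa_B$ for the generic vector of $B$, and $(\ast)$ applies. $\square$

Applying Lemma 3.5 to the removed blossoms and their mates shows that $\mathrm{def}(W)=0$. So Blossom Dissolution succeeds and restores Property 2.1. Note that the system of a merged region is the disjoint union of the systems that were merged, by Property 2.1(1).

By Property 2.1(2,3), the number of auxiliary elements in a region is at most its number of free nodes plus a constant times its number of input parts. The number of free nodes never exceeds the size. So a region of size $S$ has $O(S)$ parts, and there are $O(n)$ parts at the end of every scale.

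A *run* is a maximal sequence of consecutive iterations on one region, within one phase, during which the region does not merge with another deficient region. The Augmentations split a run into *periods*. Within a period the number $d$ of free nodes is constant. Different periods of a run have different values of $d$.

**Lemma 3.6.** *Consider a period of phase $j$ that includes $\mu$ merges, and let $S=2^j$. It has $O(S+\mu)$ iterations. The sets $W$ of its Blossom Dissolution steps have $O(S)$ nodes in total.*

*Proof.* Let $O$ be outer at a Dual Adjustment. Peeling along its stem gives a nonsingular selection that meets all nodes except $O$ and the other $d-1$ roots. By Lemma 3.5, after the adjustment and the dissolutions we still have $\mathrm{def}(G_R-O)<d$, unless $O$ is an auxiliary node of $W$. Lemma 2.3 shows that re-pairing $W$ preserves this inequality. So does merging with a region that has no free nodes.

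By Lemma 3.4(3), the following therefore hold from one search of the period to the next. A non-auxiliary outer node stays inside an outer node. A labelled pair stays labelled, unless its blossom is removed.

In particular, blossoms formed during the period are not removed during it. The removed blossoms belong to the laminar families that were present at its start or were brought in by merges. They have $O(S)$ children in total, which proves the second claim.

Each Shrink merges at least two non-auxiliary nodes. So only $O(S)$ non-auxiliary nodes exist during the period, and only $O(S)$ searches perform a Shrink. The final label of such a node changes at most twice from search to search, in the order unlabelled, inner, outer.

It now suffices to rule out two consecutive searches that perform no Shrink, end with the same labels, and have no dissolution or merge between them. Suppose there are two such searches. For each non-auxiliary outer node $P$ that is not free, let $u_P$ be the parent of $\alpha_P$ in the first search. Grow made $Q(u_P,g)=0$ for all $g\in P$, and later steps of that search did not change these entries.

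Suppose the second search adds a nonzero multiple of some $\alpha_P$ to an element $g\in P$ with $\pi(g)=\pi(\alpha_P)$. Choose $P$ to be the earliest such node in the order of the first search. Then no addition of this kind is made to $u_P$. The entry $(u_P,g)$ is tight, and it ends as a nonzero multiple of $Q(u_P,\alpha_P)\neq0$. So two outer nodes are adjacent when the second search halts, which is impossible.

Thus the second search does not change $G_R$. Since nothing was dissolved or merged, the intervening $\delta$ was limited by an entry from an outer node to an outer or unlabelled node. That entry is now tight and nonzero, contradicting Lemma 3.4(1). $\square$

### 3.3. Implementation and Efficiency

A search takes $O(n^2)$ operations. Scanning an element takes $O(n)$. The additions of Grow take $O(n)$ per element of $P$, and those of Shrink take $O(n)$ per neighbor of $\beta$. These neighbors lie in nodes that have not been shrunk before, so each element is charged $O(1)$ times.

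To find $O$, $O'$, and $u$, we keep the number of adjacencies between each element and each node, and between each two nodes. These counts are updated in $O(1)$ operations per changed entry and $O(n)$ per merged node. Each of the $O(n)$ Shrink steps then finds its nodes in $O(n)$ operations.

A Dual Adjustment also takes $O(n^2)$ operations. Since $\omega\le5/2$, Lemmas 2.4 and 2.5 on $k$ nodes take $\tilde O(n^2\sqrt k)$.

Fix phase $j$ and let $S=2^j$. At its start every active region has size at least $S$. So there are $O(n/S)$ active regions, and these include all leaves of the region tree. Regions of degree at least 3 are fewer than the leaves. Hence there are $O(n/S)$ deficient regions. A deficient region begins a second run in the phase only after merging with another one, so the phase has $O(n/S)$ runs.

Every period except possibly the first and last of its run contains a Dual Adjustment. Let the $i$th period with a Dual Adjustment have $d_i$ free nodes and $T_i\ge1$ Dual Adjustments.

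If $d_i\ge3$ then, by (3), each of these adjustments raises the dual value by at least $d_i/6$. The total rise in a scale is $O(n)$. Each run has at most two periods with $d_i\le2$. By Lemma 3.6 these contribute $O(n)$ adjustments in all, since a scale has $O(n)$ merges. The $d_i$ are distinct within a run. Therefore

$$\sum_i d_iT_i=O(n)\qquad\text{and}\qquad\sum_i\frac1{d_i}=O\!\left(\frac nS\log n\right).$$

By the Cauchy–Schwarz inequality,

$$\sum_i\sqrt{T_i}=O\!\left(n\sqrt{\frac{\log n}{S}}\right).\tag{4}$$

In period $i$, the sets $W$ have sizes $k_1,k_2,\ldots$ with sum $O(S)$, so $\sum_l\sqrt{k_l}=O(\sqrt{T_iS})$. An Augmentation involves $O(S)$ nodes. The period therefore takes $\tilde O(n^2(T_i+\sqrt{T_iS}))$ operations. By (4), the sum over $i$ is $\tilde O(n^3)$. The $O(n/S)$ periods with no Dual Adjustment take $\tilde O(n^2\sqrt S)$ each, which is within the same bound.

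Inequality (4) also bounds the number of periods. So the calls to Lemma 2.4 in one phase involve $\tilde O(n\sqrt S)=\tilde O(n^{3/2})$ nodes in total.

The $\delta$-values of a scale sum to at most $O(n)$ plus the initial $z$-values of the old sets. New auxiliary elements copy existing $\pi$-values, up to sign. Thus the dual values grow by a factor of $\mathrm{poly}(n)$ per scale and fit in $O(\log n)$ words.

It remains to recover a transversal after the last scale. Give each part a random vector. With high probability the polynomial $F$ of Lemma 2.2 is nonzero at these vectors. Evaluate the vectors $\kappa_B$ from the bottom up. They are needed only up to nonzero scalars, so they can be read from the kernels of the Gram matrices.

We now traverse $\mathcal L$ in depth-first order, keeping $F\ne0$. On entering a set we know a linear function $f$ of its vector that is proportional to $F$.

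* At a part, replace its vector by an element $g$ with $f(g)\ne0$.
* At a blossom $B$ with $k$ children, invert the Gram matrix of the children bordered by $f$. A row of the inverse gives the linear function for the next child $C$. After visiting $C$, make a rank-2 update of the inverse. After the last child, read the new $\kappa_B$ from the inverse.

The top level is handled like a blossom without a border. Each child takes $O(|B||C|+k^2)$ operations, so the total is $O(n^3)$. We end with a transversal whose coefficient in $F$ is nonzero, and by the proof of Lemma 2.2 it is optimal.

There are $O(\log N)$ scales, each with $O(\log n)$ phases. Theorem 3.7 follows.

**Theorem 3.7.** *Given a linear matroid over any field, with $n$ lines and integer weights of magnitude at most $N$, a Monte Carlo algorithm finds a maximum weight parity base, or reports that none exists, with high probability in $\tilde O(n^3\log N)$ arithmetic operations. The same bound holds for a maximum weight set of lines with independent columns. The cardinality problems solved by the algorithm (Lemma 2.4) have $O(n)$ nodes each and $\tilde O(n^{3/2}\log N)$ nodes in total.*

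Over a fixed finite field, with $N=\mathrm{poly}(n)$, this is $\tilde O(n^3)$ time. In particular, a minimum weight spanning tree in a 3-uniform hypergraph with $n$ hyperedges and polynomially bounded integer weights can be found in $\tilde O(n^3)$ time. This is the parity problem for a graphic matroid.

## 4. Conclusion

We have shown that the reduction from weighted to cardinality matching extends to linear matroid parity, and that scaling makes its dependence on $N$ logarithmic. The cardinality problems account for only $\tilde O(n^{\omega+1/2}\log N)$ operations, apart from forming their Gram matrices. The bottleneck is the $\tilde O(n)$ searches and matrix updates of each scale. Can they be batched to give a subcubic algorithm? Can the lines outside the current solution be kept implicit, giving $\tilde O(nr^2\log N)$ when $n\gg r$? Is there a deterministic or strongly polynomial algorithm with a nearly cubic bound?

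## References

[1] S. Iwata, Y. Kobayashi, A weighted linear matroid parity algorithm, SIAM J. Comput. 51 (2022), special section on STOC 2017.

[2] S. Pettie, A simple reduction from maximum weight matching to maximum cardinality matching, Inf. Process. Lett. 112 (2012) 893–898.

[3] Y. Yamaguchi, Shortest disjoint $\mathcal S$-paths via weighted linear matroid parity, in: Proceedings 27th International Symposium on Algorithms and Computation (ISAAC), 2016.

[4] L. Lovász, Matroid matching and some applications, J. Combin. Theory Ser. B 28 (1980) 208–236.

[5] H. N. Gabow, M. Stallmann, An augmenting path algorithm for linear matroid parity, Combinatorica 6 (1986) 123–150.

[6] J. B. Orlin, A fast, simpler algorithm for the matroid parity problem, in: Proceedings 13th Conference on Integer Programming and Combinatorial Optimization (IPCO), 2008.

[7] H. Y. Cheung, L. C. Lau, K. M. Leung, Algebraic algorithms for linear matroid parity problems, ACM Trans. Algorithms 10 (2014).

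[8] P. M. Camerini, G. Galbiati, F. Maffioli, Random pseudo-polynomial algorithms for exact matroid problems, J. Algorithms 13 (1992) 258–273.

[9] M.-Y. Kao, T.-W. Lam, W.-K. Sung, H.-F. Ting, A decomposition theorem for maximum weight bipartite matchings, SIAM J. Comput. 31 (2001) 18–26.

[10] C.-C. Huang, T. Kavitha, Efficient algorithms for maximum weight matchings in general graphs with small edge weights, in: Proceedings 23rd ACM-SIAM Symposium on Discrete Algorithms (SODA), 2012, pp. 1400–1412.

[11] C.-C. Huang, N. Kakimura, N. Kamiyama, Exact and approximation algorithms for weighted matroid intersection, Math. Program. 177 (2019) 85–112.

[12] H. N. Gabow, A scaling algorithm for weighted matching on general graphs, in: Proceedings 26th IEEE Symposium on Foundations of Computer Science (FOCS), 1985, pp. 90–100.

[13] H. N. Gabow, R. E. Tarjan, Faster scaling algorithms for general graph-matching problems, J. ACM 38 (1991) 815–853.

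[14] R. Duan, S. Pettie, H.-H. Su, Scaling algorithms for weighted matching in general graphs, ACM Trans. Algorithms 14 (2018).

[15] H. N. Gabow, Y. Xu, Efficient theoretic and practical algorithms for linear matroid intersection problems, J. Comput. Syst. Sci. 53 (1996) 129–147.

[16] H. Hirai, M. Ikeda, A cost-scaling algorithm for computing the degree of determinants, Comput. Complexity 31 (2022).

[17] K. Murota, Computing the degree of determinants via combinatorial relaxation, SIAM J. Comput. 24 (1995) 765–796.

[18] J. F. Geelen, S. Iwata, K. Murota, The linear delta-matroid parity problem, J. Combin. Theory Ser. B 88 (2003) 377–398.

[19] N. Harvey, Algebraic algorithms for matching and matroid problems, SIAM J. Comput. 39 (2009) 679–702.

[20] D. Coppersmith, S. Winograd, Matrix multiplication via arithmetic progressions, J. Symbolic Comput. 9 (1990) 251–280.
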